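# Outcome-Aware Feature Chains and the Minimax Rate of Instrumental Variable Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the attainable $L_2$ accuracy of nonparametric instrumental variable (IV) regression depends on the features that a model class can represent. The relevant features form a *chain*: it starts at the structural function, and each member is the conditional expectation of the next. Suppose that a bounded class with metric entropy of order $a^{-\gamma}$ contains the structural function and $k$ further members of the chain. We prove that the minimax rate, in the worst case over such classes, is

$$n^{-\frac{1}{2+\gamma}}+n^{-\frac{k}{(k+1)\max(2,\gamma)}},$$

up to a logarithm when $k\gamma=2$. Thus IV regression attains the rate of ordinary regression exactly when $k\ge\max(2/\gamma,\gamma/2)$. The upper bound needs no closedness, link condition, compactness or spectral gap. The lower bound holds even for invertible, well-conditioned operators. Chains also yield a validation loss that selects among fitted IV models with an oracle inequality in $L_2$.

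## 1 Introduction

In the nonparametric instrumental variable (NPIV) model (Newey & Powell, 2003), an outcome $Y$, a treatment $X$ and an instrument $Z$ satisfy

$$Y=h_0(X)+U,\qquad \mathbb E[U\mid Z]=0 .$$

Let $\mathcal T h=\mathbb E[h(X)\mid Z]$ and $r_0=\mathbb E[Y\mid Z]$. The structural function solves the inverse problem $\mathcal Th_0=r_0$, in which both the operator and the right-hand side are unknown (Darolles et al., 2011). We assume that a solution exists, write $h_0$ for the one of minimum norm, and measure errors in $L_2(X)$.

Current estimators learn their features from a flexible function class. SpecIV (Sun et al., 2025) learns the leading singular functions of $\mathcal T$, which may be unrelated to $h_0$. Meunier et al. (2025b) therefore append the column $\delta r_0$ to $\mathcal T$ before taking its singular value decomposition. Their guarantee is conditional on the success of feature learning. They leave open the analysis of several outcome-dependent directions and the justification of model selection.

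A more basic question lies behind these. *Which outcome-dependent features must the class represent, and how much accuracy does each of them provide?* We answer it with matching upper and lower bounds.

**Contributions.**

1. We show that a rank-one augmentation can miss half of $h_0$ for every $\delta$ (Proposition 4.1). We introduce *feature chains* and an estimator that learns them from data.
2. We prove an end-to-end bound for this estimator and a matching lower bound, for every chain length and every entropy exponent (Theorems 5.1 and 5.2). For $\gamma>0$, finitely many features suffice to reach the regression rate, however ill-posed $\mathcal T$ is. The case $k=1$ settles the optimality question of Bennett et al. (2023a), and each $k\ge2$ gives a polynomially faster rate than theirs.
3. We give a computable validation loss with an $L_2$ oracle inequality (Theorem 6.1). We also show that no selection rule can succeed if one knows only that some candidate is correct.

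**Paper Organization.** Section 2 discusses earlier work and Section 3 fixes notation. Section 4 introduces chains and the estimator. Section 5 states the minimax results, and Section 6 treats model selection. The proofs are in the appendix.

## 2 Related Work

**2SLS methods.** Classical minimax theory assumes that $\mathcal T$ is aligned with a known smoothness scale (Hall & Horowitz, 2005; Chen & Reiss, 2011). Optimality results for two-stage least squares (2SLS) with neural features also rely on such link conditions (Kim et al., 2025). We impose none.

**Saddle-point methods.** Most guarantees for general classes assume *closedness*: a class of bounded complexity contains $\mathcal T(h-h_0)$ for every hypothesis $h$ (Dikkala et al., 2020). Bennett et al. (2023b) add a source condition of order $\beta$ and realizability of regularized solutions. For $\beta\ge1$ they obtain the $L_2$ rate $\delta_n^{\max\{1/2,\,\beta/(\beta+2)\}}$, where $\delta_n$ is the critical radius. Li et al. (2024) and Tan & Syrgkanis (2026) give two-stage and adaptive counterparts. All these rates are powers of $\delta_n$ with exponent below one. Their assumptions and ours are not nested.

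The closest work is Bennett et al. (2023a). They assume only that the classes contain $h_0$ and a solution of $\mathcal T^\star g=h_0$, which is our case $k=1$. Their error bound is the square root of the Rademacher complexity, hence $n^{-1/4}$ at best, and they ask whether this is optimal. Huang & Jiang (2022) meet the same rate in off-policy evaluation. Second-order source elements appear as nuisances for inference on functionals in Bennett et al. (2025) and Shen et al. (2026).

**Spectral and outcome-aware features.** Wang et al. (2022) give finite-sample guarantees for contrastive learning of the whole operator. Meunier et al. (2025a) identify the role of spectral alignment. Meunier et al. (2025b) and Bruns-Smith (2025) let the outcome guide the features.

**Tournaments and balancing weights.** Our final selection step follows Birgé (2006). Pairwise tests are used to select value functions by Xie & Jiang (2021), Liu et al. (2025) and van der Laan et al. (2026). The last of these tests moment equations against differences of candidates, as we do. Minimum-norm balancing weights come from Zubizarreta (2015) and Hirshberg & Wager (2021). Our stability lemma is a version, for finitely many tests, of the interpolation inequality of regularization theory (Engl et al., 1996). Hiding random structure in a large state space is a known device for lower bounds (Foster et al., 2022).

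## 3 Preliminaries

**Spaces and operators.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L_2$ norm and inner product. Let $W_j=X$ for even $j$ and $W_j=Z$ for odd $j$, including $j=-1$. Define $S$ on $L_2(X)\oplus L_2(Z)$ as $\mathcal T$ on functions of $X$ and as $\mathcal T^\star=\mathbb E[\,\cdot\mid X]$ on functions of $Z$. It is self-adjoint, and it is a contraction in $L_2$ and in $L_\infty$. If $f$ and $u$ are functions of opposite variables, then $\langle Sf,u\rangle=\mathbb E[fu]$.

**Function classes.** We are given classes $\mathcal F_X$ and $\mathcal F_Z$, and write $\mathcal F_j$ for the one attached to $W_j$. Let $N(a)$ be the larger of their sup-norm covering numbers at radius $a$, with centers in the class.

**Assumption 1 (Boundedness and entropy).** The outcome and all members of $\mathcal F_X\cup\mathcal F_Z$ are bounded by $1$ in absolute value. For some $\gamma\ge0$ and $2\le A\le n$, we have $\log N(a)\le Aa^{-\gamma}$ for all $a\in(0,1]$.

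Finite classes correspond to $\gamma=0$. Put $\nu=A/n$. In the worst case over these classes, ordinary regression has minimax rate $\nu^{1/(2+\gamma)}$ (see Yang & Barron, 1999).

**Data splitting.** We observe two independent samples of size $n$. Averages and empirical norms are written $\widetilde{\mathbb E}$ and $\|\cdot\|_\sim$ on the first, and $\widehat{\mathbb E}$ and $\|\cdot\|_n$ on the second. Unless stated otherwise, constants $c,C$ depend only on $k$ and $\gamma$ and may change between lines.

## 4 Outcome-Aware Feature Chains

Meunier et al. (2025b) target the top $d$ right singular vectors of $\mathcal T_\delta=[\mathcal T\mid\delta r_0]$. Let $V_{d,\delta}$ be the span of their $L_2(X)$ components. They show that this space can capture one weak singular direction. The next result shows that it can fail with two.

**Proposition 4.1.** *Let $\mathcal T=\sum_l\lambda_l\,u_l\otimes v_l$ be compact, with singular values in decreasing order. Let $h_0=v_i+v_j$, where $\lambda_d>\lambda_i=2\lambda_j$. For every $\delta$, each $h\in V_{d,\delta}$ satisfies $\|h-h_0\|\ge\|h_0\|/2$.*

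In this example the method must learn about as many features as there are singular values above $\lambda_i$. We use features that ignore those irrelevant directions.

**Definition 4.2.** A *chain of length $k$* is a tuple $f=(f_0,\dots,f_k)$ in which $f_j$ is a function of $W_j$. It *lies in $\mathcal F$* if $f_j\in\mathcal F_j$ for all $j$. It is *exact* if $f_0=h_0$ and

$$\mathbb E[f_j(W_j)\mid W_{j-1}]=f_{j-1}(W_{j-1}),\qquad 1\le j\le k. \tag{1}$$

We call these equations the *links*. They read $h_0=\mathcal T^\star f_1$, $f_1=\mathcal Tf_2$, and so on. By polar decomposition, an exact chain of length $k$ exists if and only if the usual source condition $h_0\in\mathcal R((\mathcal T^\star\mathcal T)^{k/2})$ holds.

Requiring the chain to lie in $\mathcal F$ is a condition on $k+1$ functions, and it says nothing about how $\mathcal T$ acts on the rest of the class. In Proposition 4.1, for every $k$, each member can be taken to be a combination of two singular functions. Bounds other than $1$ are handled by rescaling $Y$.

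**The estimator.** Fix $k\ge1$ and $\epsilon\in[\nu^{1/(2+\gamma)},1]$. Choose minimal sup-norm $\epsilon$-nets of $\mathcal F_X$ and $\mathcal F_Z$, and let $\mathcal N_j$ be the net of $\mathcal F_j$. The *candidates* are the chains with $f_j\in\mathcal N_j$.

1. *Screening.* Let $\widehat{\mathcal S}$ be the set of candidates such that, for all $1\le j\le k$ and $u\in\mathcal N_{j-1}-\mathcal N_{j-1}$,
$$\big|\widetilde{\mathbb E}[(f_j-f_{j-1})u]\big|\le C_0\,\epsilon\,(\|u\|_\sim+\epsilon).$$
The absolute constant $C_0$ is fixed in Appendix C.

2. *Comparison.* For $f,g\in\widehat{\mathcal S}$, put $e=g-f$. Let $w\in\mathbb R^n$ be the minimum-norm vector of weights on the second sample such that
$$\big|\widehat{\mathbb E}[w\rho(X)]-\widetilde{\mathbb E}[e_1(Z)\rho(X)]\big|\le\tfrac1{10}\|e_0\|_\sim^2\quad\text{for all }\rho\in\mathcal F_X. \tag{2}$$
Set
$$\Gamma(f,g)=\widehat{\mathbb E}\Big[w\,\frac{f_1+g_1}{2}\Big]-\widetilde{\mathbb E}[Ye_1],$$
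or $\Gamma(f,g)=0$ if (2) is infeasible. Then $\Gamma(g,f)=-\Gamma(f,g)$.

3. *Selection.* Let $\widehat f$ minimize over $\widehat{\mathcal S}$ the radius
$$\operatorname{rad}(f)=\max\{\|g_0-f_0\|_\sim:\ g\in\widehat{\mathcal S},\ \Gamma(f,g)\le0\}.$$
Return $\widehat h=\widehat f_0$, or $0$ if $\widehat{\mathcal S}$ is empty.

The weights stand in for the unknown function $\mathcal T^\star e_1$. With that function in their place, the population value of $\Gamma(f,g)$ is

$$\tfrac12\|\mathcal T^\star g_1-h_0\|^2-\tfrac12\|\mathcal T^\star f_1-h_0\|^2 .$$

The comparison therefore concerns errors in $L_2(X)$, and not projected errors.

## 5 Analysis

Let $\kappa=\nu^{1/\max(2,\gamma)}$, multiplied by $\log(e/\nu)$ if $\gamma\in\{2,2/k\}$. Up to logarithms, this is the usual bound on the global Rademacher complexity.

**Theorem 5.1 (Upper bound).** *Let Assumption 1 hold and let $k\ge1$. Let $f^\circ$ be any chain in $\mathcal F$ with $\|Sf^\circ_j-f^\circ_{j-1}\|\le\epsilon$ for $1\le j\le k$. With probability at least $1-e^{-A}$,*

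$$\|\widehat h-f_0^\circ\|\le C\Big(\epsilon+\big(\kappa+\|\mathcal Tf_0^\circ-r_0\|\big)^{\frac{k}{k+1}}\Big).$$

Higher confidence is obtained by enlarging $A$. If $\mathcal F$ contains an exact chain and $\epsilon=\nu^{1/(2+\gamma)}$, the theorem gives $\|\widehat h-h_0\|\le C\,\mathfrak r_n$, where

$$\mathfrak r_n=\nu^{\frac1{2+\gamma}}+\nu^{\frac{k}{(k+1)\max(2,\gamma)}}. \tag{3}$$

A logarithmic factor remains only if $k\gamma=2$. When $\gamma=2$ and $k\ge2$, the first term absorbs it.

**Theorem 5.2 (Lower bound).** *For all $k\ge0$ and $\gamma\ge0$ there are $c,A_0>0$ with the following property. Whenever $A_0\le A\le n$, there are classes and a family $\mathcal P$ of laws satisfying Assumption 1, each law having an exact chain of length $k$ in $\mathcal F$, such that every estimator based on $2n$ observations obeys*

$$\max_{P\in\mathcal P}P\big(\|\widehat h-h_0\|\ge c\,\mathfrak r_n\big)\ge\tfrac14 .$$

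*The marginals of $X$ and $Z$ are uniform on finite sets. In addition, either one of the following can be imposed on all laws in $\mathcal P$:*

*(a) $\mathcal T$ is bijective and all its singular values are at least $c$.*

*(b) For $k\ge1$: $\mathcal T\mathcal F_X\subseteq\mathcal F_Z$, and all nonzero singular values of $\mathcal T$ are at least $c$.*

Hence (3) is the minimax rate. The table lists the exponent of $1/n$ in some cases.

| | $k=0$ | $k=1$ | $k=2$ | $k=3$ | $k=4$ | Regression |
|---|---|---|---|---|---|---|
| Finite class | 0 | 1/4 | 1/3 | 3/8 | 2/5 | 1/2 |
| $\gamma=1/2$ | 0 | 1/4 | 1/3 | 3/8 | 2/5 | 2/5 |
| $\gamma=1$ | 0 | 1/4 | 1/3 | 1/3 | 1/3 | 1/3 |
| $\gamma=4$ | 0 | 1/8 | 1/6 | 1/6 | 1/6 | 1/6 |

**Learning with a long chain.** The first term of (3) dominates exactly when $k\ge\max(2/\gamma,\gamma/2)$. Endogeneity then has no cost in the exponent. For example, when $\gamma=1$ and $k=2$ the rate is $n^{-1/3}$. The bound of Bennett et al. (2023a) is $n^{-1/4}$ in this case. That of Bennett et al. (2023b), under their own assumptions with $\beta=2$, is $n^{-1/6}$.

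**Learning with a short chain.** In Theorem 5.2, source conditions of every order hold, so exact chains of every length exist. The rate is set by how much of the chain *the class contains*. For $k=1$, this shows that the rate of Bennett et al. (2023a) is optimal, up to a logarithm at $\gamma=2$. By part (b), neither closedness nor a stronger source condition improves it unless further functions are assumed to be realizable.

**The mechanism.** Screening forces the distances $\|f_j-g_j\|$ between two surviving chains to be nearly log-convex in $j$. Among chains whose structural functions lie within distance $r$, an $a$-net of the last member therefore induces a net of the instrument $f_1$ at the finer scale $r^{1-1/k}a^{1/k}$. The surviving instruments thus have much smaller local entropy than $\mathcal F_Z$. This is why the exponent $k/(k+1)$ applies to $\kappa$ and leaves the regression rate untouched.

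The same rate holds for classical smoothness classes.

**Corollary 5.3.** *Let $k\ge1$, and let $\mathcal F_X=\mathcal F_Z$ be the unit ball of the Hölder space $C^\alpha([0,1]^q)$, with $\alpha\ge q/(2k)$. Over all laws with $|Y|\le1$ and an exact chain of length $k$ in $\mathcal F$, the minimax rate in probability is*

$$n^{-\min\{\alpha/(2\alpha+q),\ k/(2k+2)\}},$$

*up to a logarithmic factor when $\alpha=kq/2$.*

## 6 Selecting Among Fitted Models

Suppose that $M$ models have been fitted with different architectures, dimensions or values of $\delta$.

**A correct candidate is not enough.** For every $n$, Appendix D gives two models with one feature each and strong instruments. The population 2SLS solution of one equals $h_0$, and that of the other is a constant distance away. No rule identifies the correct model with worst-case probability above $17/32$. This applies in particular to minimizing the stage-2 loss, whose validity Meunier et al. (2025b) question.

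**A validation loss.** Let each model supply a chain $F=(F_0,\dots,F_K)$, with $K\ge1$, bounded by $1$ and independent of the validation sample. Call this library $\mathcal C$. Fix a resolution $s\in(0,1]$, and think of $F_j$ as $s^jf_j$. Define the residuals

$$R_0(F)=F_0-Y,\qquad R_j(F)=F_j-sF_{j-1}\quad(1\le j\le K+1),$$

where $F_{K+1}=0$. Let $\mathcal U_j$ consist of the differences $F_i-F_i'$ with $F,F'\in\mathcal C$ and $i\equiv j \pmod 2$. Given $\tau\in(0,1)$, put $\epsilon=\sqrt{\log(M(K+2)/\tau)/n}$ and

$$L_s(F)=\sum_{j=0}^{K+1}\big\|\mathbb E[R_j(F)\mid W_{j-1}]\big\|,\qquad \widehat L_s(F)=\sum_{j=0}^{K+1}\max_{u\in\mathcal U_{j-1}}\frac{|\widehat{\mathbb E}[R_j(F)u]|}{\|u\|_n+\epsilon}.$$

Computing $\widehat L_s$ on the whole library takes time polynomial in $M$, $K$ and $n$.

**Theorem 6.1.** *Let $|Y|\le1$ and let $\widehat F$ minimize $\widehat L_s$ over $\mathcal C$. There is an absolute constant $C$ such that, with probability at least $1-\tau$,*

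$$\|\widehat F_0-h_0\|\le\min_{F\in\mathcal C}\Big\{\|F_0-h_0\|+\frac Cs\big(L_s(F)+K\epsilon\big)\Big\}.$$

**Chains from 2SLS.** No further training is needed to produce a chain. On the span $V$ of a model's features, let $\widehat S$ be the linear map given by regressing the $X$-features on the $Z$-features and conversely. Let $\widehat r$ be the regression of $Y$ on the $Z$-features. If $\widehat S$ is invertible, then $F_0=\widehat S^{-1}\widehat r$ is the 2SLS estimate, and we set $F_j=(s\widehat S^{-1})^jF_0$. Since $SF_j-sF_{j-1}=(S-\widehat S)F_j$, a model with $\|\widehat S^{-1}\|_{\rm op}\le1/(2s)$ satisfies

$$L_s(F)\le\|\widehat r-r_0\|+\big(2\|(S-\widehat S)|_V\|_{\rm op}+s2^{-K}\big)\|F_0\|.$$

Taking $K$ of order $\log n$ makes the last term negligible. Only one model in the library has to be good. The others can be arbitrary, and those that violate the bound can be discarded.

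## 7 Conclusion

We have determined the minimax rate of IV regression over general function classes in terms of their entropy and of the length of the chain they contain. Some limitations remain. A logarithmic gap is left at $k\gamma=2$. The estimator of Theorem 5.1 searches over a net, so it is not computationally efficient for rich classes. The validation loss is efficient, but its resolution $s$ is chosen by the user. Whether gradient-based training can attain (3) is open.

## A Technical Tools

Both lemmas apply to either sample.

**Lemma A.1.** *Let $t=n\epsilon^2\ge1$. Let $\mathcal V$ be a fixed set of at most $e^{4t}$ functions of $(Y,X,Z)$, each bounded by $2$. There is an absolute constant $c_0\ge1$ such that, with probability at least $1-e^{-t}/10$, all $u,v\in\mathcal V$ satisfy*

$$|(\widehat{\mathbb E}-\mathbb E)[uv]|\le c_0\epsilon(\|u\|+\epsilon),\qquad c_0^{-1}\le\frac{\|u\|_n+\epsilon}{\|u\|+\epsilon}\le c_0 .$$

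*Proof.* We have $|uv|\le4$ and $\|uv\|\le2\|u\|$. Bernstein's inequality and a union bound give the first claim. Taking $v=u$ gives $\big|\|u\|_n^2-\|u\|^2\big|\le\|u\|^2/2+C\epsilon^2$. This yields the second claim after enlarging $c_0$. ∎

**Lemma A.2.** *Let Assumption 1 hold and put $\mathcal G=\mathcal F_X\cup\{Y\}$. For a fixed function $u$ with $|u|\le2$, with probability at least $1-e^{-t}$,*

$$G:=\sup_{\rho\in\mathcal G}|(\widehat{\mathbb E}-\mathbb E)[u\rho]|\le C\big(\|u\|\kappa+\|u\|\sqrt{t/n}+t/n\big).$$

*Proof.* We have $\|u\rho-u\rho'\|_n\le\|u\|_n\|\rho-\rho'\|_\infty$ and $\mathbb E\|u\|_n\le\|u\|$. Symmetrization and Dudley's entropy bound (Wainwright, 2019, Chapters 4–5) give, for every $x\in[0,1]$,

$$\mathbb EG\le C\|u\|\Big(\sqrt\nu+x+\sqrt\nu\int_x^1a^{-\gamma/2}\,da\Big).$$

With $x=\nu^{1/\max(2,\gamma)}$, this is at most $C\|u\|\kappa$.

Talagrand's inequality (Bousquet, 2002) applies to a separable class bounded by $b$ with $L_2$ norms at most $\sigma$. It states that $G\le2\mathbb EG+C(\sigma\sqrt{t/n}+bt/n)$ with probability at least $1-e^{-t}$. Take $b=2$ and $\sigma=\|u\|$. ∎

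## B Omitted Proofs

### B.1 Proof of Proposition 4.1

Let $V=\operatorname{span}(u_i,u_j)$. The operator $\mathcal T_\delta\mathcal T_\delta^\star=\mathcal T\mathcal T^\star+\delta^2r_0\otimes r_0$ preserves $V$ and equals $\mathcal T\mathcal T^\star$ on $V^\perp$. Its top $d$ eigenvalues therefore exceed $\lambda_i^2$.

On $V$, at most one eigenvalue $\sigma^2$ exceeds $\lambda_i^2$, as one sees by testing a vector orthogonal to $r_0$. If there is one, its eigenvector is proportional to $\psi=\sum_{l\in\{i,j\}}\lambda_l(\sigma^2-\lambda_l^2)^{-1}u_l$. Then $\mathcal T^\star\psi$ is proportional to $v_i+tv_j$, where

$$t=\frac{\lambda_j^2(\sigma^2-\lambda_i^2)}{\lambda_i^2(\sigma^2-\lambda_j^2)}\in[0,\tfrac14].$$

If there is none, put $t=0$.

The space $V_{d,\delta}$ is the image under $\mathcal T^\star$ of the top $d$ left singular space, and $\mathcal T^\star V^\perp$ is orthogonal to $v_i$ and $v_j$. So each $h\in V_{d,\delta}$ projects onto $\operatorname{span}(v_i,v_j)$ as a multiple of $v_i+tv_j$. Hence

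$$\|h-h_0\|\ge\frac{1-t}{\sqrt{1+t^2}}\ge\frac3{\sqrt{17}}>\frac{\|h_0\|}2. \qquad∎$$

### B.2 Proof of Theorem 6.1

Apply Lemma A.1 to all residuals and test functions. For $G\in\mathcal C$, define

$$\ell_j(G)=\max_{u\in\mathcal U_{j-1}}\frac{|\mathbb E[R_j(G)u]|}{\|u\|+\epsilon},$$

and let $\widehat\ell_j(G)$ be the $j$th term of $\widehat L_s(G)$. The lemma gives $\ell_j\le C(\widehat\ell_j+\epsilon)$ and $\widehat\ell_j\le C(\ell_j+\epsilon)$. Also $\sum_j\ell_j\le L_s$.

Fix $F\in\mathcal C$ and put $\eta_j=(\ell_j(\widehat F)+\ell_j(F))/s$. Since $\widehat L_s(\widehat F)\le\widehat L_s(F)$,

$$\sum_{j=0}^{K+1}\eta_j\le\frac Cs\big(L_s(F)+K\epsilon\big). \tag{4}$$

Let $E_j=\widehat F_j-F_j$, with $E_{-1}=E_{K+1}=0$, and let $a_j=\|E_j\|$. For $0\le j\le K+1$ and $u\in\mathcal U_{j-1}$,

$$|\langle SE_j-sE_{j-1},u\rangle|\le s\eta_j(\|u\|+\epsilon).$$

Use this at index $j+1$ with $u=E_j$, and at index $j$ with $u=E_{j+1}$. Since $S$ is self-adjoint, for $0\le j\le K$ we obtain

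$$a_j^2\le(a_{j-1}+\eta_j)a_{j+1}+\eta_{j+1}a_j+\epsilon(\eta_j+\eta_{j+1}).$$

Solving the quadratic inequality gives

$$a_j\le\eta_{j+1}+\sqrt{(a_{j-1}+\eta_j)a_{j+1}}+\sqrt{\epsilon(\eta_j+\eta_{j+1})}.$$

By the inequality of arithmetic and geometric means,

$$2a_j-a_{j-1}-a_{j+1}\le2\eta_j+3\eta_{j+1}+\epsilon .$$

Multiply by $(K+1-j)/(K+2)$ and sum over $0\le j\le K$. The left side telescopes to $a_0$, so $a_0\le5\sum_j\eta_j+(K+1)\epsilon$. The theorem follows from (4) and the triangle inequality. ∎

## C Statistical Analysis

Set $C_0=c_0(c_0+3)$ and $C_1=c_0C_0+c_0$. Let $\mathcal S$ be the *deterministic* set of candidates $g$ such that

$$|\langle Sg_j-g_{j-1},u\rangle|\le C_1\epsilon(\|u\|+\epsilon)\quad\text{for }1\le j\le k,\ u\in\mathcal N_{j-1}-\mathcal N_{j-1}. \tag{5}$$

Let $f$ be the candidate obtained by rounding $f^\circ$ to the nets. Then $\|Sf_j-f_{j-1}\|\le3\epsilon$, so $f\in\mathcal S$. Put

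$$\Delta=\|\mathcal Tf_0^\circ-r_0\|,\qquad r_*=\epsilon+(\kappa+\Delta)^{k/(k+1)}.$$

The choice of $\epsilon$ gives $n\epsilon^2\ge A\epsilon^{-\gamma}\ge\max\{A,\log N(\epsilon)\}$. We use two auxiliary results, proved in Section C.2.

**Lemma C.1 (Stability).** *For $g,g'\in\mathcal S$, let $e=g-g'$ and $b_j=\|e_j\|+\epsilon$. Then*

$$\big|\mathbb E[e_0e_1]-\|e_0\|^2\big|\le C\epsilon b_0,\qquad b_1\le C\,b_0^{1-1/k}\,b_k^{1/k}.$$

**Lemma C.2 (Local deviations).** *Let $\zeta=10^{-3}$. There is a constant $C_*$ such that the following holds with probability at least $1-e^{-A}/5$. For every $g\in\mathcal S$ such that $e=g-f$ has $\|e_0\|\ge C_*r_*$,*

$$\sup_{\rho\in\mathcal G}|(\widetilde{\mathbb E}-\mathbb E)[e_1\rho]|\le\zeta\|e_0\|^2,\qquad \sup_{\rho\in\mathcal G}|(\widehat{\mathbb E}-\mathbb E)[(\mathcal T^\star e_1)\rho]|\le\zeta\|e_0\|^2 .$$

### C.1 Proof of Theorem 5.1

**The good event.** Apply Lemma A.1 to both samples. Take $\mathcal V$ to consist of $\mathcal T^\star f_1-f_0^\circ$ and all differences of two elements of $\mathcal N_0\cup\mathcal N_1$. By the choice of $C_0$ and $C_1$,

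$$f\in\widehat{\mathcal S}\subseteq\mathcal S.$$

Since $\|\mathcal T^\star f_1-f_0^\circ\|\le2\epsilon$, we also have $\|\mathcal T^\star f_1-f_0^\circ\|_n\le C\epsilon$.

Condition on the first sample and on the treatments $X_i$ of the second. This fixes $\widehat{\mathcal S}$ and all the weight vectors. For $q=(f_1+g_1)/2$, the variables $q(Z_i)-\mathcal T^\star q(X_i)$ are then independent, centered and bounded. There are at most $e^{(k+1)n\epsilon^2}$ candidates $g$. By Hoeffding's inequality, with probability at least $1-e^{-A}/10$,

$$\big|\widehat{\mathbb E}[w(q-\mathcal T^\star q)]\big|\le C\epsilon\|w\|_n \tag{6}$$

for every $g\in\widehat{\mathcal S}$ for which (2) is feasible. These events and that of Lemma C.2 hold together with probability at least $1-e^{-A}$. We work on their intersection.

**The chain $f$ beats every distant competitor.** Let $g\in\widehat{\mathcal S}$, $e=g-f$ and $r=\|e_0\|\ge C_*r_*$. By Lemma C.1,

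$$|\mathbb E[(Y-f_0^\circ)e_1]|\le\Delta\|e_1\|\le C\Delta r^{1-1/k}.$$

By this bound and Lemmas A.1 and C.1, we may enlarge $C_*$ so that each of

$$|\mathbb E[(Y-f_0^\circ)e_1]|,\quad|\mathbb E[e_0e_1]-r^2|,\quad\big|\|e_0\|_\sim^2-r^2\big|,\quad\big|\|e_0\|_n^2-r^2\big|$$

is at most $\zeta r^2$. The tolerance $\lambda=\|e_0\|_\sim^2/10$ then lies between $0.099r^2$ and $0.101r^2$.

For $\rho\in\mathcal F_X$ we have $\mathbb E[(\mathcal T^\star e_1)\rho]=\mathbb E[e_1\rho]$. By Lemma C.2, the vector $(\mathcal T^\star e_1(X_i))_i$ therefore satisfies (2). Since $w$ is the minimum-norm point of a closed convex set containing this vector,

$$\widehat{\mathbb E}[w\,\mathcal T^\star e_1]\ge\|w\|_n^2 . \tag{7}$$

Applying (2) and Lemma C.2 with $\rho=g_0$ and $\rho=f_0$ gives

$$\widehat{\mathbb E}[we_0]\ge\widetilde{\mathbb E}[e_1e_0]-2\lambda\ge(1-3\zeta)r^2-2\lambda\ge0.79\,r^2 .$$

By Cauchy–Schwarz, $\|w\|_n\ge0.75\,r$.

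Since $q=f_1+e_1/2$, inequalities (6) and (7) yield

$$\widehat{\mathbb E}[wq]\ge\widehat{\mathbb E}[wf_0^\circ]+\tfrac12\|w\|_n^2-C\epsilon\|w\|_n .$$

Apply (2) with $\rho=f_0^\circ$, and then Lemma C.2 with $\rho=f_0^\circ$ and $\rho=Y$. This gives

$$\widehat{\mathbb E}[wf_0^\circ]\ge\widetilde{\mathbb E}[e_1f_0^\circ]-\lambda\ge\widetilde{\mathbb E}[Ye_1]-\lambda-3\zeta r^2 .$$

Enlarge $C_*$ so that $C\epsilon\le\|w\|_n/4$. Then

$$\Gamma(f,g)\ge\tfrac14\|w\|_n^2-\lambda-3\zeta r^2\ge(0.14-0.104)\,r^2>0 .$$

**Selection.** By the previous step and Lemma A.1, $\operatorname{rad}(\widehat f)\le\operatorname{rad}(f)\le Cr_*$. By antisymmetry, at least one of $\Gamma(f,\widehat f)$ and $\Gamma(\widehat f,f)$ is nonpositive. In either case $\|\widehat f_0-f_0\|_\sim\le Cr_*$. Lemma A.1 and $\|f_0-f_0^\circ\|\le\epsilon$ complete the proof. ∎

### C.2 Proof of auxiliary results

**Proof of Lemma C.1.** Subtracting two instances of (5) gives

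$$|\langle Se_j-e_{j-1},u\rangle|\le2C_1\epsilon(\|u\|+\epsilon).$$

The choice $j=1$, $u=e_0$ proves the first claim.

For $1\le j\le k-1$, test link $j+1$ against $e_j$ and link $j$ against $e_{j+1}$. The latter is allowed because $\mathcal N_{j+1}=\mathcal N_{j-1}$. We obtain

$$\|e_j\|^2\le\langle e_{j+1},Se_j\rangle+2C_1\epsilon b_j\le\langle e_{j+1},e_{j-1}\rangle+2C_1\epsilon(b_j+b_{j+1}).$$

Since every $b_i\ge\epsilon$, it follows that $b_j^2\le C(b_{j-1}b_{j+1}+\epsilon b_j)$. Hence $b_j^2\le C'b_{j-1}b_{j+1}$. The sequence $\log b_j+\tfrac12j^2\log C'$ is therefore convex on $\{0,\dots,k\}$. Comparing its value at $1$ with those at $0$ and $k$ proves the second claim. ∎

**Proof of Lemma C.2.** Fix an integer $i\ge1$ with $r:=2^ir_*<4$, and let $\mathcal S_r=\{g\in\mathcal S:\|g_0-f_0\|\le r\}$. Let $L\ge0$ be the least integer with $2^Lr\ge2$. For $0\le l\le L$, put

$$a_l=2^{L-l}r,\qquad \sigma_l=r^{1-1/k}a_l^{1/k}.$$

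Then $a_0\ge2$, $a_l\le2^{2-l}$ and $\sigma_l\ge\sigma_L=r\ge\epsilon$.

*Chaining along the last member.* For $l\ge1$, partition $\mathcal F_k$ into at most $N(a_l)$ cells of sup-norm diameter at most $2a_l$. Group the chains of $\mathcal S_r$ according to the cell containing their last member, and pick one representative from each group. Let $\pi_l(g)$ be the representative of $g$, and let $\pi_0(g)=f$. Lemma C.1, with $b_0\le3r$ and $b_k\le3a_l$, gives

$$\|g_1-\pi_l(g)_1\|\le C\sigma_l,\qquad 0\le l\le L.$$

Write $g_1-f_1=\sum_{l=1}^{L+1}u_l$, where

$$u_l=\pi_l(g)_1-\pi_{l-1}(g)_1\quad(l\le L),\qquad u_{L+1}=g_1-\pi_L(g)_1 .$$

All increments are bounded by $2$ and range over deterministic sets. For $l\le L$, we have $\|u_l\|\le C\sigma_l$, and $u_l$ takes at most $\exp(CAa_l^{-\gamma})$ values. The last increment has norm at most $Cr$ and takes at most $\exp(2n\epsilon^2)$ values.

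*Union bound.* Apply Lemma A.2 to every value of every increment, with

$$t_l=C_2\,iA(a_l^{-\gamma}+l)\quad(l\le L),\qquad t_{L+1}=C_2\,in\epsilon^2 .$$

For a large constant $C_2$, the failure probabilities sum to at most $e^{-A}/10$ over all values, levels and $i$.

We have $\sqrt\nu\,a_l^{-\gamma/2}\le\epsilon\le\sigma_l$ and $\sqrt\nu\le\sigma_l$, which control the terms $t_l/n$. Uniformly over $g\in\mathcal S_r$, we obtain

$$\sup_{\rho\in\mathcal G}|(\widetilde{\mathbb E}-\mathbb E)[(g_1-f_1)\rho]|\le Ci\Big(r\kappa+r\epsilon+\sum_{l=1}^L\sigma_l\big(\kappa+l\sqrt\nu+\sqrt\nu\,a_l^{-\gamma/2}\big)\Big).$$

*Summation.* We have $\sqrt\nu\le\kappa$ and $r+\sum_l(1+l)\sigma_l\le Cr^{1-1/k}$. The remaining sum is

$$r^{1-1/k}\sqrt\nu\sum_{l=1}^La_l^{1/k-\gamma/2}.$$

- If $k\gamma<2$, it is at most $Cr^{1-1/k}\sqrt\nu$.
- If $k\gamma=2$, it is at most $Cr^{1-1/k}\kappa$, because $L\le C\log(e/\nu)$.
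- If $k\gamma>2$, it is at most $Cr\sqrt\nu\,r^{-\gamma/2}\le Cr\epsilon$.

The supremum is therefore at most

$$Ci\,\big(r^{1-1/k}\kappa+r\epsilon\big)\le Ci\,2^{-i}r^2 .$$

Given $g$ with $\|e_0\|\ge C_*r_*$, choose $i$ so that $r/2<\|e_0\|\le r$. Then $r<4$ and $2^i\ge C_*$. For large $C_*$, the bound is at most $\zeta\|e_0\|^2$.

For the second supremum, repeat the argument on the second sample with $\mathcal T^\star u_l$ in place of $u_l$. This increases neither the norms nor the number of values. ∎

## D Lower Bounds

### D.1 Proof of Theorem 5.2

**Step 1: two matrices and their chains.** Put $p=k+3$ and $\mu=1/(2p)$. Let $\Lambda$ be a diagonal matrix with $k+1$ distinct entries in $[\frac12,1]$, and let $\xi_j=\Lambda^{k-j}\mathbf 1$ for $-1\le j\le k$. By the Vandermonde determinant, $\xi_0,\dots,\xi_k$ form a basis of $\mathbb R^{k+1}$.

Take $a\in(0,a_*]$, $s\in[0,1]$ and $\eta\in\{0,as^{k+1}\}$, with $\eta=0$ if $k=0$. Define $y\in\mathbb R^{k+1}$ by

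$$y^\top\xi_j=as^{k-j}+\eta\,1\{j=1\},\qquad0\le j\le k,$$

with the convention $0^0=1$. Choose $a_*\le1/16$, depending only on $k$, so that $\|y\|\le1/4$. For $\omega=\pm1$, set

$$B_\omega=\begin{pmatrix}\Lambda&0&-\omega y\\0&s&1\\-\omega y^\top&1&0\end{pmatrix}\in\mathbb R^{p\times p}.$$

Its entries lie in $[-1,1]$. With $y$ replaced by $0$, its singular values are at least $1/2$. They are therefore at least $1/4$ for the actual $y$. Define

$$x_j^\omega=\big(\xi_j,\ \omega as^{k-j},\ -\omega\eta\,1\{j=0\}\big)\quad(0\le j\le k),$$

$$x_{-1}^\omega=\big(\xi_{-1}+\eta y,\ \omega(as^{k+1}-\eta),\ 0\big).$$

Direct multiplication gives $B_\omega x_j^\omega=x_{j-1}^\omega$ for $0\le j\le k$.

**Step 2: the laws.** Let $m=2n+4$ and let $D\ge1$ be an integer. The laws are indexed by $\omega\in\{\pm1\}^D$ and $\theta\in\mathbb F_2^m$. Draw a block $l\in[D]$ and a tag $t\in\mathbb F_2^m$ uniformly. Put $\chi_p=(-1)^{\theta\cdot t}$, and $\chi_i=1$ for $i<p$. Draw $(i,\sigma,i',\sigma')\in([p]\times\{\pm1\})^2$ with probability

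$$\frac1{8p^2}\Big(1+p\,1\{i=i'\}+\sigma\sigma'\chi_i\chi_{i'}(B_{\omega_l})_{i'i}\Big).$$

Set $X=(l,t,i,\sigma)$ and $Z=(l,t,i',\sigma')$. Both marginals are uniform.

The operator $\mathcal T$ acts separately for each $(l,t)$. A function $g(i)$ that is even in $\sigma$ is mapped to $(g+\bar g)/2$, where $\bar g$ is its mean. Every odd function has the form $[x]=\sigma\chi_ix_i$ with $x\in\mathbb R^p$, and

$$\mathcal T[x]=\mu[B_{\omega_l}x],\qquad\mathcal T^\star[x]=\mu[B_{\omega_l}^\top x].$$

So $\mathcal T$ is bijective, with singular values at least $\mu/4$. This is property (a).

For $-1\le j\le k$, let $f_j^{\omega,\theta}=\mu^{k-j}[x_j^{\omega_l}]$ on block $l$, viewed as a function of $W_j$. These functions are bounded by $1$ and satisfy $Sf_j=f_{j-1}$. The function $f_{-1}$ is bounded by $1/3$ and does not depend on $\theta$. Let $Y\in\{\pm1\}$ have mean $f_{-1}(Z)$ given $(X,Z)$. Then $(f_0,\dots,f_k)$ is an exact chain.

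**Step 3: the classes.** Let $\mathcal F_X$ and $\mathcal F_Z$ collect all $f_j^{\omega,\theta}$ with $j$ even and odd, respectively. Changing $(\omega,\theta)$ moves $f_j$ by at most $2a$ in sup-norm. Changing only $\theta$ moves it by at most $2\eta$. Hence

$$\log N(x)\le\log(k+2)+D\,1\{x<2a\}+(m+2)\,1\{x<2\eta\}. \tag{8}$$

Let $A_0=3\max\{1,\log(k+2)\}$ and $\epsilon=\nu^{1/(2+\gamma)}$. We use three choices of parameters, the third only when $\gamma>2$ and $k\ge1$.

| | $a$ | $s^{k+1}$ | $\eta$ | $D$ | $as^k/a_*$ |
|---|---|---|---|---|---|
| (i) | $a_*\epsilon$ | $1$ | $0$ | $\lfloor A\epsilon^{-\gamma}/3\rfloor$ | $\nu^{1/(2+\gamma)}$ |
| (ii) | $a_*$ | $\nu^{1/2}$ | $0$ | $\lfloor A/3\rfloor$ | $\nu^{k/(2k+2)}$ |
| (iii) | $a_*$ | $\nu^{1/\gamma}$ | $as^{k+1}$ | $1$ | $\nu^{k/((k+1)\gamma)}$ |

In each case, each term of (8) is at most $Ax^{-\gamma}/3$ for $x\le1$. For (i), this holds because $x<2a$ implies $x<\epsilon$. For (iii), $x<2\eta$ implies $Ax^{-\gamma}/3\ge64n/3\ge m+2$. Assumption 1 therefore holds.

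Since $D\ge n\epsilon^2/6$ in (i) and $D\ge A/6$ in (ii), all three choices also satisfy

$$2n\,(as^{k+1}-\eta)^2\le D. \tag{9}$$

The largest applicable entry in the last column is at least $\mathfrak r_n/2$. It remains to prove a lower bound of order $as^k$.

**Step 4: averaging over $\theta$.** Draw $\theta$ uniformly. The $2n$ observed tags are linearly independent with probability at least $1-2^{2n-m}=15/16$. For such tags, the signs $(-1)^{\theta\cdot t}$ are independent and uniform. Each factor of the likelihood is affine in its own sign.

On this event, the averaged likelihood therefore equals that of $Q_\omega^{\otimes2n}$. Here $Q_\omega$ is obtained by setting the last row and column of each $B_{\omega_l}$ to zero, while keeping the law of $Y$ given $(X,Z)$. The averaged law is thus within total variation $1/16$ of $Q_\omega^{\otimes2n}$.

**Step 5: Assouad's argument.** Under $Q_\omega$, the law of $(X,Z)$ does not depend on $\omega$. Flipping $\omega_l$ changes the conditional mean of $Y$ only when the block is $l$ and $i'=k+2$. This event has probability $1/(Dp)$, and the change has size $2\mu^{k+1}(as^{k+1}-\eta)$.

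Bound the Kullback–Leibler divergence by the $\chi^2$ divergence and use (9). The two product laws have divergence at most

$$\frac{2n}{Dp}\cdot\frac98\cdot4\mu^2(as^{k+1}-\eta)^2\le\frac1{24}.$$

By Pinsker's inequality, they are within total variation $1/6$.

Draw $\omega$ uniformly, and let $H\in[0,1]$ be the fraction of its coordinates that a given estimator gets wrong. Under the laws $Q_\omega^{\otimes 2n}$, each coordinate is wrong with probability at least $\frac12(1-\frac16)=\frac5{12}$. Hence $H\ge1/8$ with probability at least $(\frac5{12}-\frac18)/\frac78=\frac13$. By Step 4, this probability is at least $\frac13-\frac1{16}>\frac14$ under one of the original laws.

Given $\widehat h$, estimate $\omega_l$ by the sign of the average of $\sigma\widehat h$ over the cell where the block is $l$ and $i=k+2$. On that cell $\sigma h_0=\omega_l\mu^kas^k$. Each wrong sign thus contributes at least $(\mu^kas^k)^2/(Dp)$ to the squared error, and

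$$\|\widehat h-h_0\|^2\ge H\,(\mu^kas^k)^2/p .$$

This proves the theorem with property (a).

**Step 6: closedness.** For (b), let $k\ge1$. In Step 2, replace $B_\omega$ by the matrix $B'_\omega$ obtained by setting its last row to zero. Its nonzero singular values are at least $1/4$, because the nonzero block of $B'_\omega B_\omega'^\top$ is a principal submatrix of $B_\omega^2$.

The last coordinate of $x_j^\omega$ vanishes for odd $j$. It follows that $B'_\omega x_j^\omega=x_{j-1}^\omega$ for even $j$, and $B_\omega'^\top x_j^\omega=x_{j-1}^\omega$ for odd $j\ge1$. Since $f_0=\mathcal T^\star f_1$, the function $f_0$ is the minimum-norm solution, and the chain is still exact.

Now apply the operator of $(\omega,\theta)$ to $f_j^{\omega',\theta'}$ with $j$ even. If $j\ge2$ or $\eta=0$, the image is $f_{j-1}^{\omega',\theta'}\in\mathcal F_Z$. The only other case is $j=0$ under choice (iii). With $\chi=(-1)^{(\theta+\theta')\cdot t}$, the image is then

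$$\mu^{k+1}\big[\big(\xi_{-1}+\omega\omega'\chi\eta y,\ \omega'\eta(1-\chi),\ 0\big)\big].$$

There are at most $2^{m+2}$ such functions, and all lie within $2\eta$ of $f_{-1}$. Adding them to $\mathcal F_Z$ preserves (8). Steps 4 and 5 are unchanged. ∎

### D.2 Proof of Corollary 5.3

In this proof, constants may also depend on $\alpha$ and $q$. The Hölder ball satisfies Assumption 1 with $\gamma=q/\alpha$ and a constant $A$ (van der Vaart & Wellner, 1996, Theorem 2.7.1). Since $\gamma\le2k$, the rate (3) has the stated order, and Theorem 5.1 gives the upper bound.

For the lower bound, use choices (i) and (ii) with $A=A_0$, and embed the finite sample space in $[0,1]^q$. Take $2p$ large cubes, indexed by $(i,\sigma)$, at mutual distances of order one. Inside each, place $D$ small cubes, indexed by $l$, whose sides and separations are of order $D^{-1/q}$. Send the tags to distinct points of the corresponding small cube.

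Since $\eta=0$, each $f_j$ is a constant on each large cube plus constants of size at most $a$ on the small cubes. Smooth bump functions extend it to $[0,1]^q$ with Hölder norm at most $C(1+aD^{\alpha/q})$. Under both choices, this is at most a constant $C'\ge1$. Divide the chain and the conditional mean of $Y$ by $C'$. The divergence bound in Step 5 still holds, and the separation shrinks only by the factor $C'$. ∎

### D.3 The two-model example of Section 6

Take $k=0$, $D=1$, $a=a_*$ and $s=\eta=0$ in Steps 1 and 2. There are two possible structural functions $h_\pm$, a constant distance apart, and they share the same $r_0$.

Under every law in the family, $\mathbb E[r_0(Z)h_\pm(X)]=\|r_0\|^2=\mathbb E[r_0(Z)Y]$. So the model with treatment feature $h_\pm$ and instrument feature $r_0$ has population 2SLS solution $h_\pm$. The correlation between its two features is $\|r_0\|/\|h_\pm\|$, a positive constant.

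Here $Q_+=Q_-$. By Step 4, the two averaged laws agree on an event of probability at least $15/16$, so they are within total variation $1/16$. Every selection rule therefore has worst-case success probability at most $17/32$. ∎
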